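\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]

\newcommand{\Var}{\operatorname{Var}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\CP}{C_{\mathrm P}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\loss}{\mathcal L}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\av}[1]{\left\langle#1\right\rangle}

\title{Layerwise Averaging Gives a Short Proof of the\\ Poincar\'e Inequality for Wide Bayesian Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

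\maketitle

\begin{abstract}
The posterior of a deep neural network need not be log-concave. Nevertheless, Tiwary, Jhajharia and Banerjee proved that for classification networks of width $m$, with bounded smooth activations and Gaussian priors of variance $\sigma^2$, the full posterior has Poincar\'e constant at most $\sigma^2+O(m^{-1/3})$. We give a short proof of their theorem, including its dependence on depth. We multiply the test function by the square root of a density and apply the Gaussian Poincar\'e inequality one layer at a time. The later layers, which could amplify a perturbation, are then averaged under the prior, where a second-moment computation controls them. The proof uses only first derivatives of the network and never restricts the weights. It also improves the error to $O(m^{-1/2})$, lowers the depth exponents, and allows the number $n$ of bounded inputs to grow as long as $m\gg n^3$.
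\end{abstract}

\section{Introduction}
\label{sec:introduction}

Wide neural networks are often easier to analyze than narrow ones, both under gradient descent \citep{jacot2018} and under Bayesian inference \citep{hron2022}. For a sampler this is surprising, since the potential it must explore stays nonconvex while the dimension grows. What property of a wide network keeps its posterior free of bottlenecks?

The absence of bottlenecks is expressed by a Poincar\'e inequality (PI). The inverse of the Poincar\'e constant $\CP$ is the spectral gap of the Langevin diffusion \citep[Chapter~4]{bakry2014}. A Gaussian prior with covariance $\sigma^2I$ has $\CP=\sigma^2$ in every dimension.

\citet[Theorem~1]{tiwary2026} showed that the posterior $\pi$ of a wide classifier does almost as well. For $L$ layers of width $m$, and a base $\alpha>1$ that is large enough in terms of the prior, they proved
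\begin{equation}
\label{eq:tjb}
m\ge K_0\alpha^{9L}
\quad\Longrightarrow\quad
\CP(\pi)\le\sigma^2+K\alpha^{3L}m^{-1/3},
\end{equation}
with $K_0,K$ independent of $L$ and $m$. Their proof, the only earlier one we know, first confines the weights to a convex set. There it combines Hessian estimates, exponential moments of the negative curvature, a defective logarithmic Sobolev inequality (LSI), and the Bochner identity with boundary. It then lifts the constraints with Lyapunov functions, one built from a sphere net for each constrained hidden layer and another for the output layer.

We prove~\eqref{eq:tjb} without any of these steps. The one result we import is the classical PI for strongly log-concave measures. The argument gives an explicit bound (Theorem~\ref{thm:main}), which implies~\eqref{eq:tjb} with better exponents and under weaker hypotheses (Corollary~\ref{cor:depth} and Table~\ref{tab:comparison}).

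The idea is as follows. The derivative of the loss in hidden layer $\ell$ carries a factor $m^{-1/2}$. The earlier layers cannot spoil this factor, because they enter only through bounded features. The later layers can, when their weights are large, but they do not do so \emph{on average under the prior}. Now the martingale proof of the Gaussian PI needs the gradient in layer $\ell$ only after the later layers have been averaged out. So if we transfer the problem from the posterior to the prior and reveal the layers from input to output, the averaged derivative is all that we have to bound. The output layer, whose derivative is not small, is handled by convexity.

\paragraph{Related Work}
The model and the theorem are due to \citet{tiwary2026}, and we reuse three of their observations. The first is that only later weight matrices amplify the gradient in a given layer; it determines the order in which they lift constraints. The other two come from their LSI arguments: the output weights are conditionally strongly log-concave, and their projections have second moments of order $n$ (their Lemma~B.1). We prove what we need of these facts. Earlier, \citet{hron2022} conditioned on the hidden weights to show that a reparameterized regression posterior approaches a Gaussian. \citet{mcdonald2024} sample one-hidden-layer posteriors by a different method, log-concave coupling.

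Our change of measure is that of \citet[Section~2.1]{cattiaux2022}. They multiply the test function by the square root of the density, center the product, apply the PI of the reference measure, and absorb the error. Their Lipschitz perturbation theorem requires a uniformly small gradient of the log-density. Likewise, the criteria of \citet{blower2006} and \citet[Theorem~3.1]{srinivasan2025} for combining conditional inequalities require bounds that are uniform in the conditioning variables. We work instead with an averaged bound.

Martingale decompositions are a standard route to spectral gaps \citep{lu1993}. The version used here is a discrete form of the Clark--Ocone variance bound; see \citet{capitaine1997}. The mean-square propagation of a perturbation through Gaussian layers is familiar from the study of random initialization \citep{poole2016}. Our contribution is to combine these devices so that no localization is needed.

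\section{Setup and Preliminaries}
\label{sec:setup}

\subsection{Model and posterior}

The data are $n$ pairs $(x_i,y_i)\in\R^d\times\{1,\ldots,C\}$, where $C\ge2$. Let $L\ge2$ and $h=L-1$. The parameter $\theta=(W,A)$ consists of the hidden weights $W=(W_1,\ldots,W_h)$ and the head $A\in\R^{(C-1)\times m}$. Here $W_1$ is $m\times d$ and the other $W_\ell$ are $m\times m$. With $\phi$ acting on each coordinate, the network is
\[
H_1(x)=\phi(W_1x),\qquad
H_\ell(x)=\phi\Bigl(\frac{W_\ell H_{\ell-1}(x)}{\sqrt m}\Bigr)\quad(2\le\ell\le h),\qquad
f_\theta(x)=\frac{AH_h(x)}{\sqrt m}.
\]
Let $Q$ be a linear isometry from $\R^{C-1}$ onto the vectors of $\R^C$ with zero sum. The cross-entropy loss is
\[
V(\theta)=\sum_{i=1}^n\loss_i(f_\theta(x_i)),\qquad
\loss_i(z)=\log\sum_{c=1}^Ce^{(Qz)_c}-(Qz)_{y_i}.
\]
Each $\loss_i$ is smooth, convex and nonnegative, with $\loss_i(0)=\log C$. Its gradient is $Q^\top(p-e_{y_i})$ for a probability vector $p$, so $\norm{\nabla\loss_i}\le\sqrt2$. Given a deterministic center $\theta_0=(W_{1,0},\ldots,W_{h,0},A_0)$, define the prior $\gamma$ and the posterior $\pi$ by
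\[
\gamma=\gamma_W\otimes\gamma_A=\mathcal N(\theta_0,\sigma^2I),\qquad
d\pi=Z^{-1}e^{-V}d\gamma,\qquad Z=\int e^{-V}d\gamma.
\]
Unmarked norms are Euclidean or Frobenius, and $\norm F_\pi^2=\int\norm F^2d\pi$. Gradients in the blocks $W_\ell$ and $A$ are written $\nabla_\ell$ and $\nabla_A$.

\subsection{Functional inequalities}

\begin{definition}[Poincar\'e constant]
For a probability measure $\mu$, let $\CP(\mu)$ be the infimum of all $c$ for which $\Var_\mu(g)\le c\int\norm{\nabla g}^2d\mu$ holds for all smooth $g$.
\end{definition}

We use one consequence of the Brascamp--Lieb inequality \citep[Theorem~4.1]{brascamp1976}. Suppose that $\mu$ has density proportional to $e^{-F}$ with respect to $\mathcal N(b,\sigma^2I)$, where $F$ is convex and $C^2$. Then every bounded $C^1$ function $g$ satisfies
\begin{equation}
\label{eq:BL}
\Var_\mu(g)\le\sigma^2\int\norm{\nabla g}^2d\mu.
\end{equation}
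The case $F=0$ is the Gaussian PI.

\subsection{Assumptions}

\begin{assumption}[Activation]
\label{ass:activation}
$\phi\in C^1(\R)$, with $|\phi|\le1$ and $|\phi'|\le1$.
\end{assumption}

\begin{assumption}[Prior means]
\label{ass:means}
$\norm{A_0}_\op\le a_0$, and $\norm{W_{\ell,0}}_\op\le r_0\sqrt m$ for $2\le\ell\le h$. No condition is placed on $W_{1,0}$.
\end{assumption}

\begin{rem}
For~\eqref{eq:tjb}, \citet{tiwary2026} assume in addition that $\phi$ is $C^\infty$ with $\phi''$ bounded. They take $L>2$ and any $\alpha>\max\{1,r_0+3.853\sigma\}$.
\qed
\end{rem}

\section{Global Poincar\'e inequality}
\label{sec:global}

The bound involves four constants, none of which depends on $m$ or $L$:
\begin{align*}
X&=\max\{1,\norm{x_1},\ldots,\norm{x_n}\},&
\beta&=\sqrt{r_0^2+\sigma^2},\\
c_0&=\log C+\sqrt{2(a_0^2+C\sigma^2)},&
\kappa&=2a_0^2+8\sigma^2(c_0+C).
\end{align*}

\begin{theorem}[Global PI at finite width]
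\label{thm:main}
Under Assumptions~\ref{ass:activation} and~\ref{ass:means}, let $L\ge2$, $m\ge1$, and
\[
\varepsilon=\Biggl(\frac{2\kappa X^2n^3}{m}\sum_{j=0}^{L-2}\beta^{2j}\Biggr)^{1/2}.
\]
If $\sigma\varepsilon<1$, then
\[
\CP(\pi)\le\frac{\sigma^2}{(1-\sigma\varepsilon)^2}.
\]
\end{theorem}

\paragraph{Proof.}
Steps 1 and 2 bound the averaged derivative of the loss, and Steps 3--5 turn this bound into a PI. Two short lemmas and the routine regularity checks are proved in Appendix~\ref{app:aux}.

\paragraph{Step 1. Condition on the hidden weights.}
Set
\[
Z_W=\int e^{-V(W,A)}\gamma_A(dA),\qquad
d\mu_W=Z_W^{-1}e^{-V(W,\cdot)}d\gamma_A,\qquad
\rho(W)=Z_W/Z.
\]
We write $\av F=\int F\,d\mu_W$ for the \emph{posterior} average over the head, and $\E$ for the \emph{prior} average over $W$. Thus $\int F\,d\pi=\E\av{\rho F}$. Let $\E_\ell$ be the prior average over $W_{\ell+1},\ldots,W_h$ alone, so that $\E_0=\E$ and $\E_h$ is the identity.

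The output $f_\theta$ is linear in $A$, so $V(W,\cdot)$ is smooth and convex, and~\eqref{eq:BL} applies to $\mu_W$. Moreover, Jensen's inequality gives
\begin{equation}
\label{eq:head}
\av{\norm{Az}^2}\le\kappa n\norm z^2
\end{equation}
for all $W$ and all $z\in\R^m$ (Lemma~\ref{lem:head}).

\paragraph{Step 2. Average the loss derivative over the later layers.}
Fix $1\le\ell\le h$ and a matrix $v$ of the same shape as $W_\ell$, with $\norm v=1$. Let $\partial_v$ be the derivative with respect to $W_\ell$ in direction $v$. At each input $x_i$ we have $\norm{\partial_vH_\ell}\le X$. Indeed, this norm is at most $\norm{vx_i}$ if $\ell=1$, and at most $\norm{vH_{\ell-1}}/\sqrt m\le1$ otherwise.

For $j>\ell$, the vector $z=\partial_vH_{j-1}$ depends only on $W_1,\ldots,W_{j-1}$, and $\norm{\partial_vH_j}\le\norm{W_jz}/\sqrt m$. Hence
\[
\E_{j-1}\norm{\partial_vH_j}^2
\le\frac{\norm{W_{j,0}z}^2+m\sigma^2\norm z^2}{m}
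\le\beta^2\norm{\partial_vH_{j-1}}^2.
\]
Iterating gives $\E_\ell\norm{\partial_vH_h}^2\le X^2\beta^{2(h-\ell)}$. Since $\norm{\nabla\loss_i}\le\sqrt2$, we also have
\[
(\partial_vV)^2\le\frac{2n}{m}\sum_{i=1}^n\norm{A\,\partial_vH_h(x_i)}^2.
\]
Together with~\eqref{eq:head}, this shows that for \emph{every} value of $W_1,\ldots,W_\ell$ and every unit $v$,
\begin{equation}
\label{eq:key}
\E_\ell\av{(\partial_vV)^2}\le\varepsilon_\ell^2,
\qquad\text{where}\quad
\varepsilon_\ell=\sqrt{2\kappa X^2n^3/m}\;\beta^{h-\ell}.
\end{equation}
Note that $\sum_{\ell=1}^h\varepsilon_\ell^2=\varepsilon^2$.

\paragraph{Step 3. Split the variance by layer.}
It suffices to treat smooth $g$ with $g$ and $\nabla g$ bounded (Appendix~\ref{app:regularity}). Define
\[
u(W)=\sqrt\rho\,\av g=\frac1{\sqrt{ZZ_W}}\int g\,e^{-V}d\gamma_A.
\]
Subtracting a constant from $g$ changes neither its variance nor its gradient, so we may assume $\E u=0$. Write $\av{g^2}=\Var_{\mu_W}(g)+\av g^2$. We apply~\eqref{eq:BL} to $\mu_W$, and the Gaussian PI to each increment $\E_\ell u-\E_{\ell-1}u$ (Lemma~\ref{lem:layerwise}). This gives
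\begin{equation}
\label{eq:split}
\norm g_\pi^2=\E\bigl[\rho\Var_{\mu_W}(g)\bigr]+\E u^2
\le\sigma^2\norm{\nabla_Ag}_\pi^2+\sigma^2\sum_{\ell=1}^h\E\norm{\E_\ell\nabla_\ell u}^2.
\end{equation}

\paragraph{Step 4. Bound the contribution of one layer.}
Take $\ell$ and $v$ as in Step~2. Since $\partial_vZ_W=-Z_W\av{\partial_vV}$, differentiating $u$ gives
\[
\partial_vu=\av{\sqrt\rho\,\partial_vg}-\av{\sqrt\rho\,g\,s_v},
\qquad s_v=\partial_vV-\tfrac12\av{\partial_vV}.
\]
We have $\av{s_v^2}=\av{(\partial_vV)^2}-\frac34\av{\partial_vV}^2$, so $\E_\ell\av{s_v^2}\le\varepsilon_\ell^2$ by~\eqref{eq:key}. With $W_1,\ldots,W_\ell$ fixed, Cauchy--Schwarz for the probability measure $\E_\ell\av{\,\cdot\,}$ yields
\[
|\E_\ell\partial_vu|
\le\Bigl(\E_\ell\av{\rho\norm{\nabla_\ell g}^2}\Bigr)^{1/2}
+\varepsilon_\ell\Bigl(\E_\ell\av{\rho g^2}\Bigr)^{1/2}.
\]
The right side does not depend on $v$, so it bounds $\norm{\E_\ell\nabla_\ell u}$. The triangle inequality in $L^2(\gamma_W)$ now gives
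\begin{equation}
\label{eq:layer}
\bigl(\E\norm{\E_\ell\nabla_\ell u}^2\bigr)^{1/2}
\le\norm{\nabla_\ell g}_\pi+\varepsilon_\ell\norm g_\pi.
\end{equation}

\paragraph{Step 5. Absorb the error.}
Insert~\eqref{eq:layer} into~\eqref{eq:split} and use the triangle inequality in $\R^{h+1}$:
\[
\norm g_\pi
\le\sigma\Biggl(\norm{\nabla_Ag}_\pi^2+\sum_{\ell=1}^h\bigl(\norm{\nabla_\ell g}_\pi+\varepsilon_\ell\norm g_\pi\bigr)^2\Biggr)^{1/2}
\le\sigma\norm{\nabla g}_\pi+\sigma\varepsilon\norm g_\pi.
\]
Since $\sigma\varepsilon<1$, it follows that $\Var_\pi(g)\le\norm g_\pi^2\le\sigma^2(1-\sigma\varepsilon)^{-2}\norm{\nabla g}_\pi^2$.
\qed

\medskip
The dependence on depth comes from summing a geometric series.

\begin{corollary}[Depth dependence]
\label{cor:depth}
Under Assumptions~\ref{ass:activation} and~\ref{ass:means}, let $\alpha>\max\{1,\beta\}$. There are $K_0,K>0$, depending only on $n,X,C,\sigma,a_0,\alpha$, such that for all $L\ge2$ and $m\ge1$,
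\[
m\ge K_0\alpha^{2L}
\quad\Longrightarrow\quad
\CP(\pi)\le\sigma^2+K\alpha^Lm^{-1/2}.
\]
In particular,~\eqref{eq:tjb} holds for every $\alpha>\max\{1,r_0+3.853\sigma\}$, which is Theorem~1 of \citet{tiwary2026}.
\end{corollary}

\begin{proof}
Put $D=\sigma X\sqrt{2\kappa n^3/(\alpha^2-1)}$, $K_0=4D^2$ and $K=6\sigma^2D$. Since $\sum_{j=0}^{L-2}\beta^{2j}\le\alpha^{2L}/(\alpha^2-1)$, the width condition gives $\sigma\varepsilon\le D\alpha^Lm^{-1/2}\le1/2$. Apply Theorem~\ref{thm:main} and the bound $(1-t)^{-2}\le1+6t$, valid on $[0,1/2]$ by convexity. The last claim follows from $\beta\le r_0+\sigma$, $\alpha^{2L}\le\alpha^{9L}$ and $\alpha^Lm^{-1/2}\le\alpha^{3L}m^{-1/3}$.
\end{proof}

\begin{table}[t]
\centering\small
\caption{The two global bounds. In both rows $\alpha>1$, and $K_0,K$ are independent of $L$ and $m$.}
\label{tab:comparison}
\smallskip
\begin{tabular}{@{}llll@{}}
\toprule
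Result & Base & Sufficient width & Bound on $\CP(\pi)-\sigma^2$\\
\midrule
\citet[Theorem~1]{tiwary2026} & $\alpha>r_0+3.853\sigma$ & $K_0\alpha^{9L}$ & $K\alpha^{3L}m^{-1/3}$\\[3pt]
Corollary~\ref{cor:depth} & $\alpha>\sqrt{r_0^2+\sigma^2}$ & $K_0\alpha^{2L}$ & $K\alpha^{L}m^{-1/2}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{rem}[Growing sample size and depth]
The constant $\kappa$ does not depend on $n$. For uniformly bounded inputs and fixed depth, Theorem~\ref{thm:main} therefore gives $\CP(\pi)\le\sigma^2+O(n^{3/2}/\sqrt m)$ for the full posterior when $m\gg n^3$. If $\beta<1$, this holds uniformly in depth. If $\beta=1$, as for the standard Gaussian prior, the error is $O(\sqrt{n^3L/m})$ when $m\gg n^3L$.
\qed
\end{rem}

\begin{rem}[Scope]
\citet[Theorems~2 and~3]{tiwary2026} also prove LSIs by a separate argument, for two-layer posteriors and for deep posteriors conditioned on bounded operator norms. Our proof concerns variance, and we do not reprove those results. For $L=2$, their LSI gives a better dependence on $n$ than Theorem~\ref{thm:main}.
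\qed
\end{rem}

\appendix

\section{Appendix: Auxiliary bounds}
\label{app:aux}

\subsection{Head moments}

The first lemma is a variant of \citet[Lemma~B.1]{tiwary2026}, and the bound on $Z_W$ follows their argument.

\begin{lemma}[Head projections]
\label{lem:head}
For all $W$ and $z\in\R^m$, we have $Z_W\ge e^{-nc_0}$ and $\av{\norm{Az}^2}\le\kappa n\norm z^2$.
\end{lemma}

\begin{proof}
Since $\norm{H_h(x_i)}\le\sqrt m$, we have $\int\norm{f_\theta(x_i)}^2d\gamma_A\le a_0^2+C\sigma^2$. As $\loss_i(f)\le\log C+\sqrt2\norm f$, it follows that $\int V\,d\gamma_A\le nc_0$. Jensen's inequality gives $Z_W\ge e^{-nc_0}$, and then $V\ge0$ gives $\mu_W\le e^{nc_0}\gamma_A$.

Let $\norm z=1$ and $\xi=(A-A_0)z/\sigma$. Under $\gamma_A$, the vector $\xi$ is standard Gaussian in $\R^{C-1}$. By Jensen's inequality again,
\[
\tfrac14\av{\norm\xi^2}\le\log\av{e^{\norm\xi^2/4}}
\le nc_0+\log\int e^{\norm\xi^2/4}d\gamma_A
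=nc_0+\tfrac{C-1}2\log2\le n(c_0+C).
\]
Conclude with $\norm{Az}^2\le2a_0^2+2\sigma^2\norm\xi^2$.
\end{proof}

\subsection{Layerwise Gaussian Poincar\'e inequality}

The second lemma is the usual tensorization argument, stopped before the final use of Jensen's inequality.

\begin{lemma}[Layerwise PI]
\label{lem:layerwise}
Let $u(W)$ be bounded and $C^1$, with polynomially bounded gradient and $\E u=0$. Then $\E u^2\le\sigma^2\sum_{\ell=1}^h\E\norm{\E_\ell\nabla_\ell u}^2$.
\end{lemma}

\begin{proof}
The martingale increments $\E_\ell u-\E_{\ell-1}u$ are orthogonal in $L^2(\gamma_W)$ and sum to $u$. Fix $W_1,\ldots,W_{\ell-1}$. Because the prior is a product, the function $W_\ell\mapsto\E_\ell u$ has mean $\E_{\ell-1}u$ and gradient $\E_\ell\nabla_\ell u$. The Gaussian PI in $W_\ell$ gives
\[
\E_{\ell-1}\bigl[(\E_\ell u-\E_{\ell-1}u)^2\bigr]\le\sigma^2\,\E_{\ell-1}\norm{\E_\ell\nabla_\ell u}^2.
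\]
Take expectations and sum over $\ell$.
\end{proof}

\subsection{Regularity and test functions}
\label{app:regularity}

The loss $V$ is nonnegative and $C^1$. Since $\phi$, $\phi'$ and $\nabla\loss_i$ are bounded, $\nabla V$ is polynomially bounded. Suppose $g$ and $\nabla g$ are bounded. By dominated convergence, $Z_W$ and $\int ge^{-V}d\gamma_A$ may be differentiated under the integral sign, and both are bounded $C^1$ functions of $W$ with polynomially bounded gradients. As $Z_W\ge e^{-nc_0}$, the function $u$ of Step~3 has the same properties. This justifies Step~4 and the use of Lemma~\ref{lem:layerwise}.

The resulting PI extends, with the same constant, to every smooth $g$ with $\norm{\nabla g}_\pi<\infty$. If $g$ is bounded, apply it to $\chi(\theta/R)g(\theta)$, where $\chi\in C_c^\infty$ equals one near the origin, and let $R\to\infty$ by dominated convergence. In general, apply it to $T\tanh(g/T)$, whose gradient has norm at most $\norm{\nabla g}$. Then let $T\to\infty$, using Fatou's lemma in the formula $\Var_\pi(g)=\frac12\iint(g(\theta)-g(\theta'))^2\,\pi(d\theta)\pi(d\theta')$.

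\end{document}
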